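# A cube-root law for the welfare loss of an exchange with patient demand and patient supply

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a continuous double auction with smooth supply and demand and arrival rates proportional to $n$. Traders have private values and private waiting costs, the latter bounded away from zero, and they do not see the order book. Each trader either posts an irrevocable limit order or sends an immediate-or-cancel order at his own value. A stationary equilibrium always exists. If the tick is $o(n^{-2/3})$, then in every equilibrium all trade prices are within $O(n^{-1/3})$ of the Walrasian price, and the welfare loss per trader is asymptotic to an explicit multiple of $n^{-2/3}$. No stationary planner attains a better order, even with knowledge of all types and all future arrivals. If the lowest waiting cost is the same on both sides, the loss is asymptotically at most $1.227$ times that of any planner who sees all types but must decide on arrival who will trade. The optimal order is lost when only sellers may post, and can be lost when the tick is coarser.

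## 1 Introduction

In a call market, strategic behavior costs very little. Equilibria approach efficiency as the market grows, and in the worst case no mechanism does so at a faster rate (Rustichini et al., 1994; Satterthwaite and Williams, 2002). Most exchanges, however, match traders one at a time. Surplus is then lost both because the wrong people trade and because the right people wait. We ask how large this loss is in equilibrium, and how much of it a planner could avoid.

Iyengar and Kumar (2006) introduced an equilibrium concept suited to this question. Their sellers weigh price against execution time, knowing only the stationary behavior of the book, while their buyers never wait. They compared equilibrium and Walrasian prices numerically, and left open the market in which both sides queue. We treat that market, with elastic supply as well as elastic demand. The book is hidden, orders cannot be canceled, and waiting costs are bounded away from zero. Our contributions are the following.

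(a) An equilibrium exists for every market size $n$ and every tick (Theorem 1).

(b) If the tick is $o(n^{-2/3})$, all equilibria have the same first-order prices and the same welfare loss (Theorem 2):
$$L_n\sim\frac52\,\frac{\sqrt{\delta_s\delta_b}}{(\sqrt{\delta_s}+\sqrt{\delta_b})^{2/3}}\Big(\frac{Q^2}{\kappa n^2}\Big)^{1/3}.\tag{1}$$
Here $nL_n$ is the loss per unit time, $nQ$ is the Walrasian volume, $n\kappa$ is the slope of excess supply, and $\delta_s,\delta_b$ are the lowest waiting costs of sellers and buyers.

(c) The order $n^{-2/3}$ is the best possible for any stationary planner. When $\delta_s=\delta_b$, the constant in (1) is within a factor $1.227$ of the best possible for a planner who decides on arrival who will trade (Theorem 3).

(d) If only sellers may post, the loss is at least of order $n^{-1/2}$ (Theorem 3). An example shows that the tick condition in (b) cannot be weakened to $O(n^{-2/3})$ (Proposition 1).

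For fixed strategies our book is that of Stigler (1964) and Luckock (2003), studied rigorously by Kelly and Yudovina (2018) and Swart (2018). With exogenous orders its prices fluctuate in a window of fixed width. The last two papers note that no general formula is available for its mean depth, and hence for execution times. We therefore combine drift estimates with the traders' incentive constraints. The balance equations we use are Luckock's, and the linear functionals in Lemma 1 are discrete versions of Swart's.

The cube-root order is known for *centralized* pricing. Kim and Randhawa (2018) and Varma et al. (2023) show that an operator who watches the queue and switches between two prices attains it, and that the order cannot be improved. Theorem 3 adapts such lower bounds to our setting. Our main result is that traders who never see the queue produce a two-price policy of the right scale by themselves, in every equilibrium.

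Foucault et al. (2005) and Roşu (2009) study order books with waiting costs in which traders see the quotes. Aldridge (2026) ranks hidden books, visible books and batch auctions at moderate arrival rates. Satterthwaite and Shneyerov (2007) and Shneyerov and Wong (2010) prove convergence to competition in matching markets with a continuum of traders, where the random imbalance that causes our loss is absent.

## 2 Two-Sided Online Exchange

Each trader buys or sells one unit. Sellers with cost at most $p\in[0,1]$ arrive at Poisson rate $nS(p)$. Buyers with value at least $p$ arrive independently at rate $nD(p)$. The functions $S,D$ are continuously differentiable, with $S'>0>D'$ and $S(0)=D(1)=0$. Define
$$S(p^*)=D(p^*)=Q,\qquad \kappa=S'(p^*)-D'(p^*),\qquad \Lambda=S(1)+D(0).$$

A trader also has a patience parameter $\delta$, his cost per unit of waiting time, drawn independently of his cost or value. Its distribution may have atoms and may differ between the two sides. The smallest point of its support is $\delta_s>0$ for sellers and $\delta_b>0$ for buyers. Both supports lie below a constant $\bar\delta$.

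We measure time in units of $\varepsilon=1/n$. The arrival rates are then $S$ and $D$, and waiting costs $\varepsilon\delta$ per unit time. Constants $C$ do not depend on $n$, the tick or the equilibrium.

Prices lie on the grid $\{0,\tau,2\tau,\dots,1\}$. Let $\alpha$ be the lowest ask and $\beta$ the highest bid, with $\alpha=\infty$ or $\beta=-\infty$ when that side is empty. An arriving seller has two kinds of action.

- He may *post* at a grid price $x$. If $\beta\ge x$, he trades at once at $\beta$. Otherwise his ask rests at $x$ until it is executed, under price and then time priority.
- He may send an *immediate order*, with limit equal to his cost. He trades at $\beta$ if this covers his cost, and otherwise leaves. No other limit would serve him better.

Buyers have the symmetric actions. Every statement about sellers has a mirror image for buyers, which we use freely.

The *loss* $L_n$ is the Walrasian surplus $\int_0^{p^*}S+\int_{p^*}^1D$ minus the long-run rate of gains from trade net of waiting costs. Call a trader *misallocated* if he trades although he would not at the price $p^*$, or the reverse. Buyers and sellers trade at equal rates. Hence $L_n$ is the rate of waiting costs plus a charge $|y-p^*|$ for each misallocated trader with cost or value $y$.

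### 2.1 Information Structure

Traders do not observe the book. A strategy maps a trader's cost or value and his patience to a distribution over actions, so orders form independent Poisson streams.

Let $a(x)$ and $b(x)$ be the rates at which sellers and buyers post at $x$. We write $a(>x)=\sum_{y>x}a(y)$, and so on, and call an ask price *used* if $a(x)>0$. Counting both kinds of order, let $A(x)$ be the rate of sell orders with limit at most $x$, and $B(x)$ the rate of buy orders with limit at least $x$.

The book is a Markov chain with generator $\mathcal G$. Let $X(y)$ be the number of asks at $y$, $N_x$ the number at prices up to $x$, $N$ the total number of asks, and $M$ the number of bids. Put $Z_x=N_x-M$ and $Z=N-M$. Under the stationary law define, for real $x$,
$$f(x)=\mathbb P(\alpha>x),\qquad g(x)=\mathbb P(\beta<x),\qquad h(x)=\mathbb E\max(\beta,x),$$
so that $h'=g$ almost everywhere. Put $f_0=\mathbb P(N=0)$ and $g_0=\mathbb P(M=0)$.

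Let $T(x)$ be the expected execution time of a sell order posted at $x$ into the stationary book. A seller with cost $y$ earns $h(x)-\varepsilon\delta T(x)-y$ by posting at $x$, and $h(y)-y$ from an immediate order.

**Definition 1.** *A pair of strategies is an equilibrium if the book started empty is positive recurrent and almost every type of trader chooses optimally under its stationary law.*

In equilibrium the book is empty with positive probability, so $h$ is strictly increasing and $T>0$. Let $c(\delta)$ be the least $y\ge0$ with $h(y)\ge\max_x\{h(x)-\varepsilon\delta T(x)\}$. It is non-increasing in $\delta$. A seller posts if his cost is below $c(\delta)$ and sends an immediate order if it is above. For all $\delta$ and all grid prices $x$,
$$\int_{c(\delta)}^xg\le\varepsilon\delta T(x),\quad\text{with equality if type $\delta$ posts at }x.\tag{2}$$
In particular a posted price exceeds $c(\delta)$, and the price $0$ is not used.

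Let $v(\delta)$ be the buyers' threshold, and put $c=c(\bar\delta)$, $v=v(\bar\delta)$ and $\Delta=v-c$. For a used price $x$ and a grid price $x'<x$, optimality gives
$$T(x)\le\frac1{\varepsilon\delta_s}\int_c^xg,\qquad T(x)-T(x')\le\frac1{\varepsilon\delta_s}\int_{x'}^xg.\tag{3}$$
By Little's law $\mathbb EX(y)=a(y)T(y)$, so $\mathbb E(N+M)\le C/\varepsilon$.

Sell orders have limits at least $c$, buy orders have limits at most $v$, and every posted order is executed. Hence all posted prices lie in $[c,v]$.

Let $s(y)$ be the rate of sellers who post or have cost at most $y$. Let $d(y)$ be the rate of buyers who post or have value at least $y$. The imbalance $Z$ rises by one at rate $s(\beta)$ and falls by one at rate $d(\alpha)$, and
$$S(c)\le s(\beta)\le S(v),\qquad D(v)\le d(\alpha)\le D(c).\tag{4}$$
The two rates have equal means, so $c\le p^*\le v$.

Finally, define
$$\theta_s=D(c)-\sum_ya(y),\qquad\theta_b=S(v)-\sum_yb(y),\qquad\theta(x)=\theta_s+a(>x).$$
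Since $S$ and $D$ are Lipschitz,
$$s(\beta)-d(\alpha)=-\theta_s+\xi,\qquad0\le\xi\le C(\alpha\wedge v-c),\qquad\theta_s=\mathbb E\xi\le C\int_c^vf.\tag{5}$$

### 2.2 Simple example

The following example shows why the tick will have to be small.

**Proposition 1.** *Let $S(p)=p$, $D(p)=1-p$ and $\delta\equiv1$, and let $1/2$ be a grid price. If $n$ is large and $6n^{-2/3}\le\tau\le n^{-1/2}$, there is an equilibrium with $L_n\ge\tau/10$.*

**Proof:** Let $z$ be the least multiple of $\tau$ with $z\ge\varepsilon/\tau$. Let $y>0$ solve $y(2z+y)=\varepsilon$, so that $y\le\tau/2$. Put $x_1=\frac12-z$ and $x_2=\frac12+z$. Sellers with cost below $x_1-y$ post at $x_1$. Buyers with value above $x_2+y$ post at $x_2$. All others send immediate orders.

Only one side of the book is ever occupied. Conditional on $Z\ge0$, the imbalance has the law of an M/M/1 queue with rates $\lambda=\frac12-z-y$ and $\mu=\frac12+z$. Put $\theta=\mu-\lambda=2z+y\le4.5\,\varepsilon/\tau$. For large $n$ we have $\theta^3\le\varepsilon\lambda$.

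A seller's choice among prices up to $x_2$ matters only on $\{Z\ge0\}$. On that event, his price net of expected waiting cost is:

- $x_1-\varepsilon/\theta=x_1-y$ if he posts at $x_1$;
- at most $x_1-\tau$ if he posts lower;
- at most $x_2-\varepsilon\lambda/\theta^2\le x_1-y$ if he posts in $(x_1,x_2]$, because the queue at $x_1$ must first empty.

An ask above $x_2$ is never executed. So the strategies form an equilibrium, and $L_n\ge\varepsilon\mathbb E|Z|\ge\varepsilon\lambda/\theta\ge\tau/10$. ∎

### 2.3 Stationary Equilibrium Outcomes

We use two standard facts about a positive recurrent chain with bounded rates. First, $\mathbb E\mathcal G\phi=0$ when $\phi$ is integrable and has bounded jumps. Second, if $\phi,\phi_2\ge0$, $\phi_1$ is bounded and $\mathcal G\phi\le\phi_1-\phi_2$, then $\mathbb E\phi_2\le\mathbb E\phi_1$.

Applying the first fact to the number of orders at one price gives Luckock's equations
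$$a(y)g(y)=B(y)\mathbb P(\alpha=y),\qquad b(y)f(y)=A(y)\mathbb P(\beta=y).\tag{6}$$
Call an ask price *admissible* if $B(y)>0$, and a bid price admissible if $A(y)>0$. A *linear functional* is a sum of price-dependent weights over the orders in the book. In sums over prices we omit terms with zero posting rate.

**Lemma 1.** *Suppose the book started empty is positive recurrent with finite mean size. On books with admissible prices there are a linear functional $F$ and a number $\nu\in(0,1]$ such that:*

*(i) $\mathcal GF=\nu(\mathbf 1\{N=0\}-f_0)$;*

*(ii) an ask at $y$ has weight in $[0,1/B(y)]$, and a bid at $y$ has weight in $[-1/A(y),0]$;*

*(iii) when $N>0$, the squared jumps of $F$ accumulate at rate at least $1/(3\Lambda)$.*

*If $F',\nu'$ are the mirror images, then $F/\nu+F'/\nu'$ has strictly positive weights.*

**Proof:** Given $u_-$ and $w_-$, solve the recursion
$$u(x)=u_-+\sum_{y<x}\frac{b(y)w(y)}{A(y)},\qquad w(x)=w_--\sum_{y\le x}\frac{a(y)u(y)}{B(y)}.\tag{7}$$
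Let $u_+,w_+$ be the values obtained by summing over the whole grid. Give asks the weight $u/B$ and bids the weight $w/A$. The drift of this functional is
$$\sum_{y>\beta}\frac{au}B-w(\beta)\mathbf 1\{M>0\}+\sum_{y<\alpha}\frac{bw}A-u(\alpha)\mathbf 1\{N>0\}=-u_--w_++u_+\mathbf 1\{N=0\}+w_-\mathbf 1\{M=0\}.$$
By (6), the pair $(g,f)$ solves (7) with $w_-=u_+=1$.

Let $F$ come from the solution with $u_-=1$ and $w_-=0$. Each step of (7) has determinant one, so
$$u(x)f(x-\tau)-w(x-\tau)g(x)=1.\tag{8}$$
It follows that $w(x)f(x-\tau)-w(x-\tau)f(x)=-a(x)/B(x)\le0$. Hence $w\le0$ and $u$ is non-increasing.

Put $\nu=u_+$ and $r=1+w_+$. Since $\mathbb E\mathcal GF=0$, we have $r=\nu f_0$, which proves (i).

We claim that $r>0$. If $a\equiv0$, then $r=1$. Otherwise, $F>0$ implies $N>0$, so convexity gives $\mathcal GF^+\ge-r\mathbf 1\{F>0\}$. The inequality is strict at the empty book, because $u=1$ at the lowest used ask price. Taking expectations proves the claim. Therefore $0<\nu\le u\le1$, and $w$ is non-increasing from $0$ to $r-1>-1$. This proves (ii).

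By the Cauchy–Schwarz inequality, the rate in (iii) is at least
$$\Lambda^{-1}\big[u(\alpha)^2+w(\beta)^2+(w(\beta)-w(\alpha-\tau))^2\big],$$
where $w(-\infty)=0$. By (8), $u(\alpha)+|w(\alpha-\tau)|\ge1$. This proves (iii).

Finally, $F/\nu+F'/\nu'$ comes from a solution of (7) with $w_-=u_+=1$. These two values determine the solution, since $\nu\ne0$. So it is $(g,f)$. ∎

**Theorem 1.** *An equilibrium exists for every $n$ and every tick.*

**Proof:** Perturb the exchange by adding a dealer who arrives at rate $\eta>0$ and executes all resting orders at their prices. The book then regenerates under any strategies. Its stationary law and its execution times $T_\eta$ are continuous in the finite vector $(a,b,A,B)$.

Mixed strategies form a weak* compact convex set, and this vector is a continuous linear function of them. The vectors generated by best responses therefore form a nonempty convex-valued correspondence with closed graph. Kakutani's theorem gives an equilibrium of the perturbed exchange.

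At used prices $T_\eta\le1/(\varepsilon\delta_s)$, and similarly for buyers, so the mean size of the book is bounded uniformly in $\eta$. Let $\eta\to0$ along a sequence on which the strategies and the stationary laws converge. The limit law has finite mean and is stationary for the limiting unperturbed book. By Little's law it has no orders where the limiting posting rate is zero.

If $a(y)>0$ in the limit, then $B(y)>0$. Otherwise (6) would give $g(y)=0$, so bids at prices at least $y$ would be present, contradicting $B(y)=0$. Thus from any state in the support, a run of high buy orders followed by a run of low sell orders empties the book. The empty book is therefore positive recurrent, and Lemma 1 applies.

It remains to prove that $T_\eta(x)\to T(x)$. If $B(x)=0$, then $T(x)=\infty$ and $T_\eta(x)\ge g_\eta(x)/(B_\eta(x)+\eta)\to\infty$. In particular, for small $\eta$ orders are posted only at prices that are admissible in the limit.

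On books with such prices put $V=e^{tF}+e^{tF'}$. The functional $F$ has bounded jumps and constant negative drift on $\{N>0\}$, and $F\le0$ on $\{N=0\}$. Together with the mirror facts, this gives $\mathcal GV\le K-\gamma V$ for some small $t>0$ and some $K,\gamma>0$. Each order changes $V$ by a bounded factor, and the dealer resets it to $2$. So an inequality of this form holds uniformly for small $\eta$.

By the last part of Lemma 1, $V$ has finite sublevel sets. From a fixed finite set, the book empties within unit time with probability bounded below. The Foster–Lyapunov bounds (Meyn and Tweedie, 1993) now give a uniform bound on $\mathbb E_\eta V$. They also give a uniformly bounded second moment for the time to empty a stationary book with one admissible order added.

That time dominates the added order's execution time. The execution times are thus uniformly integrable, and they converge in law, so $T_\eta(x)\to T(x)$.

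All payoffs now converge. An action that is strictly suboptimal for a type in the limit is eventually not chosen by that type. Hence the limiting strategies are an equilibrium. ∎

We need two further estimates, valid in every equilibrium. Put $\rho=\max(1,\tau/\varepsilon)$.

**Lemma 2.** *(i) For grid prices $x'<x$,*
$$T(x)\ge T(x')+\sum_{x'<y\le x}\frac{a(y)T(y)}{B(y)}.$$
*(ii) If $x$ is used, then $\mathbb EZ_x^+\le\theta(x)T(x)+C\rho$.*

**Proof:** (i) Assume $B(x)>0$, since otherwise $T(x)=\infty$. Post a tagged order at $x$ or at $x'$, with the same initial book and later arrivals. If $\beta\ge x$, both waits are zero and there are no asks up to $x$. Otherwise the two books agree, apart from the tag, until the order at $x'$ is executed.

Let $p_1\le\dots\le p_k$ be the prices of the initial asks in $(x',x]$. In the book with the tag at $x$, neither these asks nor the tag is executed before that moment, and at most one is executed at it. Each remaining one needs its own later buyer with a high enough limit. The expected additional wait is therefore at least $\sum_i1/B(p_i)$, because the tag's term $1/B(x)$ is at least $1/B(p_1)$. Now use Little's law.

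(ii) While a tagged ask rests at $x$, count it and the asks ahead of it, and subtract $M$. This quantity starts above $Z_x$ and is at most $0$ at execution. Its drift is at least $a(<x)-D(c)=-\theta(x)-a(x)$. Hence $\mathbb EZ_x^+\le(\theta(x)+a(x))T(x)$. Part (i) and (3), with $x'=x-\tau$, give $a(x)T(x)\le C\rho$. ∎

**Lemma 3.** *$f_0\ge\varepsilon^2/C$ and $g_0\ge\varepsilon^2/C$.*

**Proof:** At a used price, $g(y)/B(y)\le T(y)\le g(y)/(\varepsilon\delta_s)$. With the mirror bound, this shows that the weights of $F$ at posted prices are at most $C/\varepsilon$ in size. So $\mathbb E|F|\le C/\varepsilon^2$.

Choose $K\le C/\varepsilon^2$ larger than every jump of $F$ and such that $\mathbb P(|F|>K)\le1/4$. Let $\phi$ be even with $\phi''=\mathbf 1_{[-2K,2K]}$. By Lemma 1,
$$0=\mathbb E\mathcal G\phi(F)\ge-2K\,\mathbb E|\mathcal GF|+\frac{\mathbb P(N>0,|F|\le K)}{6\Lambda}\ge-4Kf_0+\frac{3/4-f_0}{6\Lambda}.$$
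The bound on $g_0$ is the mirror image. ∎

## 3 Exchange with a high arrival rate

In Sections 3.1–3.3 we fix an arbitrary sequence of equilibria with $\varepsilon\to0$ and $\tau=o(\varepsilon^{2/3})$. Then $\rho=o(\varepsilon^{-1/3})$.

We first show that nearly all sellers who post do so near the bottom of $[c,v]$, and nearly all buyers near the top. We then estimate the execution times of the few who ask for better prices. Their indifference determines $\Delta$.

The following device lets us ignore old bids while we follow the asks. Fix $x$ and a time interval on which $\alpha\le x$. The list $R$ of *fresh bids* starts empty and receives each bid that comes to rest. Its largest entry is deleted whenever a sell order arrives with limit at most that entry.

The list is always contained in the actual bids: a bid removed from the book is either deleted from $R$ or is higher than all of $R$. So a seller who shortens $R$ does not join the book. Consequently $N_x-|R|$ falls by one at rate $d(\alpha)$. It can rise, by one, only when a seller posts at a price up to $x$ or sends an immediate order with limit at most $\beta$.

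### 3.1 Location of the orders

Put $m(x)=d(x)-A(x)$, which is non-increasing. Since a seller's limit is at least his cost,
$$m(x)\ge D(x)-S(x),\qquad\text{and}\qquad m(x)\ge a(>x)-[S(v)-D(v)]\ \text{ for }x\le v.\tag{9}$$

**Lemma 4.** *For each $\gamma>0$ there is a constant $C_\gamma$ such that, for grid prices $x$ with $m(x)\ge\gamma$,*
$$T(x)\le C_\gamma\rho\,g(x)\qquad\text{and}\qquad x\le c+C_\gamma\varepsilon\rho\log(1/\varepsilon).$$

**Proof:** The drift of $Z_x$ is at most $-\gamma$ when $\alpha\le x$, and at most $\Lambda$ otherwise. So $f(x)\ge\gamma/(\gamma+\Lambda)$. Every buyer who posts below $x$ trades with a seller whose limit is below $x$. So $b(<x)\le A(x)$, and $B(x)=d(x)-b(<x)\ge\gamma$.

Start with $k\ge1$ asks at prices up to $x$, and let $\sigma$ be the first time there are none. Put
$$Y=\sum_{\text{asks }y\le x}\frac{g(y)}{B(y)}+\sum_{y\in R}\frac{f(y)}{A(y)}.$$
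Let $\beta'=\max R\le\beta$, with $f(\beta')=1$ if $R$ is empty. By (6), the contributions to the drift of $Y$ before $\sigma$ are:

- at most $f(\beta')-f(x)$ from new asks;
- $-f(\beta')\mathbf 1\{R\ne\emptyset\}$ from deletions in $R$;
- $g(\alpha)-g_0$ from new bids;
- $-g(\alpha)$ from executed asks.

The total is at most $\mathbf 1\{R=\emptyset\}-f(x)$. Hence
$$f(x)\,\mathbb E\sigma\le\frac k\gamma+\mathbb E\int_0^\sigma\mathbf 1\{R=\emptyset\}\,dt.$$
When $R$ is empty, $N_x-|R|$ is positive. This process is dominated by a simple random walk started at $k$, with drift at most $-\gamma$ and jump rate at most $\Lambda$. The walk's expected time at positive sites is at most $C_\gamma k$. Thus $\mathbb E\sigma\le C_\gamma k$.

The same holds at every grid price $y\le x$, so $T(y)\le C_\gamma(\mathbb EN_y+g(y))$. If $y$ is used, then (3) gives $T(y)\le T(y-\tau)+C\rho g(y)$. By Little's law, $q(y)=\mathbb EN_y+\rho g(x)$ therefore satisfies
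$$q(y)\le(1+C_\gamma a(y))\,q(y-\tau),\qquad q(0)=\rho g(x).$$
So $q(x)\le e^{C_\gamma\Lambda}\rho g(x)$, which proves the first claim.

Put $G(y)=\int_c^yg$. By (2) and the first claim, for grid prices $y\le x$,
$$G(y)\le C_\gamma\varepsilon\rho\,g(y)=C_\gamma\varepsilon\rho\,\frac{G(y)-G(y-\tau)}\tau.$$
As $\tau\le\varepsilon\rho$, the function $G$ grows exponentially on the price scale $C_\gamma\varepsilon\rho$ as far as $x$. But $G(c+\varepsilon)\ge\varepsilon g_0\ge\varepsilon^3/C$ by Lemma 3, and $G(x)\le1$. This proves the second claim. ∎

**Lemma 5.** *We have $\Delta\to0$ and $\mathbb P(Z=0)\to0$. Both $\int_c^vf$ and $\int_c^vg$ are at least $\sqrt\varepsilon/C$.*

**Proof:** Lemma 4 and the first inequality in (9) give $c\to p^*$. Likewise $v\to p^*$.

Put $I=\int_c^vf$. Apply $\mathbb E\mathcal G\phi=0$ to $\phi=|Z-k|$. By (4) and (5),
$$(2Q-o(1))\,\mathbb P(Z=k)\le\mathbb E|s(\beta)-d(\alpha)|\le2\theta_s\le CI$$
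for every $k$. So $\mathbb P(Z=0)\to0$ and $\mathbb E|Z|\ge1/(CI)$.

On the other hand, Lemma 2(ii) at the highest used price gives $\mathbb EZ^+\le CI/\varepsilon+C\rho$. (If no ask price is used, $Z^+=0$.) Little's law and the mirror image of (3) give $\mathbb EZ^-\le\mathbb EM\le CI/\varepsilon$. Hence $1/I\le C(I/\varepsilon+\rho)$. Since $\rho=o(\varepsilon^{-1/2})$, we get $I\ge\sqrt\varepsilon/C$. The bound for $g$ is the mirror image. ∎

Let $y_1$ and $y_2$ be the grid prices nearest to $c+\varepsilon^{3/5}$ and $v-\varepsilon^{3/5}$. By Lemma 5, $\varepsilon^{3/5}=o(\Delta)$.

**Lemma 6.**
$$\ell:=\sum_{y>y_1}\frac{a(y)}{B(y)}+\sum_{y<y_2}\frac{b(y)}{A(y)}\longrightarrow0.$$

**Proof:** Since $\varepsilon\rho\log(1/\varepsilon)=o(\varepsilon^{3/5})$, Lemma 4 and (9) give $a(>y_1)\to0$. Likewise $b(<y_2)\to0$. Hence $B(y_2)\to Q$, and the terms of the first sum with $y\le y_2$ contribute $o(1)$.

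Suppose the highest used price $x$ exceeds $y_2$. Lemma 2(i) shows that $T$ is non-decreasing, and together with (3) it gives
$$T(y_2)\sum_{y>y_2}\frac{a(y)}{B(y)}\le T(x)-T(y_2)\le C\varepsilon^{-2/5}.$$
By (2) and Lemma 5, $T(y_2)\ge\varepsilon^{-1/2}/C$. So the first sum tends to zero. The second is its mirror image. ∎

Put $\pi_s=\mathbb P(\alpha\le y_1)$ and $\pi_b=\mathbb P(\beta\ge y_2)$. By (6),
$$\mathbb P(y_1<\alpha<\infty)+\mathbb P(-\infty<\beta<y_2)\le\ell.$$
The book is empty with probability $o(1)$. So with probability $1-o(1)$ it holds either asks only, with $\alpha\le y_1$, or bids only, with $\beta\ge y_2$. Uniformly on $[y_1,y_2]$,
$$g=\pi_s+o(1),\qquad f=\pi_b+o(1),\qquad\pi_s+\pi_b\to1.\tag{10}$$

Sellers with cost below $c$ and $c(\delta)>y_1$ post above $y_1$. Hence the probability of drawing such a $\delta$ tends to zero. This has two consequences. First, for each fixed $\delta>\delta_s$ we eventually have $c(\delta)\le y_1$. So (2) gives, uniformly in $x$,
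$$\int_{y_1}^xg\le(\delta_s+o(1))\,\varepsilon T(x).\tag{11}$$

Second, $\sum_ya(y)=S(c)+o(\Delta)$. Thus $\theta_s=\kappa(p^*-c)+o(\Delta)$, and likewise $\theta_b=\kappa(v-p^*)+o(\Delta)$. The mean drift of $Z$ is zero, so (5) and its mirror image give $\pi_s\theta_s-\pi_b\theta_b=o(\Delta)$. Therefore
$$\theta_s=\pi_b\kappa\Delta+o(\Delta),\qquad\theta_b=\pi_s\kappa\Delta+o(\Delta).\tag{12}$$

### 3.2 Execution times

With $C$ the constant in (5), put $K=2C/Q$ and
$$e=K\sum_ya(y)(y-c)=K\int_c^va(>y)\,dy.$$
Since $a(>y_1)\to0$, we have $e=o(\Delta)$.

**Lemma 7.** *(i) Uniformly over grid prices $x\in[y_1,y_2]$ with $\zeta:=\theta(x)-e>0$,*
$$\mathbb EN_x\le(Q+o(1))\frac{g(x)}\zeta,\qquad T(x)\le(Q+o(1))\frac{g(x)}{\zeta^2}.$$
*(ii) Uniformly over $x\in[y_1,v]$,*
$$\theta(x)\,\mathbb EZ_x^+\ge Q\pi_s-o(1),\qquad\theta(x)^2\int_c^xg\ge\varepsilon\delta_s\big(Q\pi_s-o(1)-C\rho\,\theta(x)\big).$$

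**Proof:** (i) Note that $\zeta\le\theta(y_1)\to0$. Put
$$Y=N_x-|R|+K\sum_{\text{asks }y\le x}(y-c).$$
While $\alpha\le x$, the drift of $N_x-|R|$ is at most $-\theta(x)+\xi$. The drift of the last term is at most $e-K(\alpha-c)B(\alpha)$. Since $B(\alpha)\ge B(y_2)\ge Q/2$, the drift of $Y$ is at most $-\zeta$. Its jumps have size at most $1+o(1)$ and total rate at most $2Q+o(1)$.

To control $|R|$, define for $t>0$
$$H_t=\sum_{y\in R,\ A(y)>t}\frac1{A(y)},\qquad j_t=\sum_{y<y_2,\ A(y)>t}\frac{b(y)}{A(y)^2}.$$
Then
$$|R|=\int_0^\Lambda H_t\,dt,\qquad j_t\le\frac\ell t,\qquad\int_0^\Lambda j_t\,dt\le\ell.$$
New bids contribute at most $2\ell H_t+j_t$ to the drift of $H_t^2$. If $H_t>0$, the largest entry $y$ of $R$ has $A(y)>t$ and is deleted at rate $A(y)$. This contributes $-2H_t+1/A(y)\le-H_t$. So while $\alpha\le x$,
$$\text{the drift of }H_t^2\text{ is at most }j_t-H_t/2.\tag{13}$$

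First consider the stationary book. Restart $R$ in each period with $\alpha\le x$, and keep it empty otherwise. The joint chain regenerates at the empty book. The drift of $\frac12((Y-2)^+)^2$ is at most
$$-\zeta(Y-2)^++(Q+o(1))\mathbf 1\{\alpha\le x\}.$$
Since $\mathbb P(\alpha\le x)\le g(x)$, we get $\mathbb E(Y-2)^+\le(Q+o(1))g(x)/\zeta$. Similarly (13) gives $\mathbb EH_t\le2j_tg(x)$, so $\mathbb E|R|\le2\ell g(x)$. The bound on $\mathbb EN_x$ follows from
$$N_x\le(Y-2)^++2\cdot\mathbf 1\{\alpha\le x\}+|R|.$$

Next start with $k$ asks at prices up to $x$ and with $R$ empty. Let $\sigma$ be the first time there are no such asks, truncated at a fixed horizon. By (13), $\mathbb EH_t(\sigma)^2\le\ell\,\mathbb E\sigma/t$. Integrating the square root over $t$ gives
$$\mathbb E|R(\sigma)|\le2\sqrt{\ell\Lambda\,\mathbb E\sigma}\le\sqrt\ell\,\big(\zeta\,\mathbb E\sigma+\Lambda/\zeta\big).$$
Since $Y\ge-|R|$, the drift bound on $Y$ gives $\zeta\,\mathbb E\sigma\le(1+o(1))k+\mathbb E|R(\sigma)|$. Removing the truncation, we obtain
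$$\mathbb E\sigma\le(1+o(1))\,k/\zeta+o(1)/\zeta^2.$$
Take $k=N_x+1$ and integrate over the event $\{\beta<x\}$. This proves the bound on $T(x)$.

(ii) Let $\lambda$ be the state-dependent rate at which $Z_x$ rises. On $\{Z_x\ge1\}$ it falls at rate $d(\alpha)$, and $d(\alpha)-\lambda\le\theta(x)$. Equate the stationary flows between levels $k$ and $k+1$, multiply by $k$, and sum over $k\ge1$. This gives
$$\theta(x)\,\mathbb EZ_x^+\ge\mathbb E\big[Z_x^+(d(\alpha)-\lambda)\big]=\mathbb E[d(\alpha);Z_x\ge1]\ge D(v)(\pi_s-\ell).$$
Let $x'$ be the largest used price up to $x$. Then $Z_{x'}=Z_x$ and $\theta(x')=\theta(x)$. The second inequality follows from Lemma 2(ii) and (3) at $x'$. ∎

### 3.3 Equilibrium prices and welfare

Put $r_s=\sqrt{\delta_s}$, $r_b=\sqrt{\delta_b}$ and
$$\Delta_n=\Big(\frac{Q(r_s+r_b)^2}{\kappa^2n}\Big)^{1/3}.$$

**Theorem 2.** *Let $\tau=o(n^{-2/3})$. Every sequence of equilibria has the following properties.*

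*(a) All trades occur in $[c,v]$, where*
$$p^*-c\sim\frac{r_s}{r_s+r_b}\Delta_n,\qquad v-p^*\sim\frac{r_b}{r_s+r_b}\Delta_n.$$

*(b) With probability tending to $r_b/(r_s+r_b)$, the book holds only asks and $\alpha=c+o(\Delta_n)$. With probability tending to $r_s/(r_s+r_b)$, it holds only bids and $\beta=v-o(\Delta_n)$.*

*(c) The loss satisfies (1). Asymptotically, four fifths of it is waiting cost.*

**Proof:** It suffices to treat subsequences on which $\pi_s$ converges. By symmetry we may assume that the limit is at least $1/2$.

*Step 1: the sellers' indifference.* This step uses only $\lim\pi_s>0$. By (10), (11) and Lemma 7(i), for grid prices $x\in(y_1,y_2]$,
$$a(>x)\le\theta(x)\le e+(1+o(1))\sqrt{\frac{\varepsilon\delta_sQ}{x-y_1}}.$$
Integrating over the window gives $e\le C(\Delta e+\varepsilon^{3/5}+\sqrt{\varepsilon\Delta})$. Hence $e=o(\sqrt\varepsilon)$.

Put $\omega=\sqrt{\varepsilon\delta_sQ/\Delta}$. Then $e=o(\omega)$, and for each fixed $u\in(0,1)$,
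$$\theta_s\le\theta(c+u\Delta)\le(1+o(1))\,\omega/\sqrt u.\tag{14}$$
Also $\theta_s\le C\Delta$ by (5). So $\theta_s^3\le C\Delta\omega^2\le C\varepsilon$, and $\rho\theta_s\to0$. Lemma 7(ii) at $x=v$ now gives $\theta_s\ge(1-o(1))\omega$. Letting $u\uparrow1$ in (14), we obtain
$$\theta_s\sim\omega,\qquad a(>y_2)=o(\omega).\tag{15}$$

*Step 2: $\pi_b$ stays away from zero.* By (6) and $B(y_2)\to Q$, we have $f(y)\le f(y_2)+Ca(>y)$ throughout the window. Then (5) gives $\theta_s\le C\Delta f(y_2)+Ce$. Since $e=o(\theta_s)$, it follows that $\theta_s\le C\Delta f(y_2)$.

Let $x$ be the grid price nearest the middle of the window. By (14) and (15),
$$f(x)\le f(y_2)+C\theta_s\le Cf(y_2).$$
By (12), $\theta_b\ge\kappa\Delta/3$, while the buyers' version of $e$ is $o(\Delta)$. The mirror images of (11) and Lemma 7(i) therefore give
$$\frac\Delta3f(y_2)\le\int_x^{y_2}f\le\frac{C\varepsilon f(x)}{\Delta^2}.$$
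Hence $\Delta^3\le C\varepsilon$, and so $\theta_s\sim\omega\ge\Delta/C$. By (12), $\lim\pi_b>0$.

*Step 3: the window.* Step 1 now applies to both sides. Together with (12) it gives
$$\theta_s^2\Delta\sim\varepsilon\delta_sQ,\qquad\theta_b^2\Delta\sim\varepsilon\delta_bQ,\qquad\theta_s+\theta_b\sim\kappa\Delta.$$
Thus $\Delta\sim\Delta_n$ and $\theta_s/\theta_b\to r_s/r_b$. Parts (a) and (b) follow from the discussion after Lemma 6.

*Step 4: waiting costs.* Lemma 7(ii) gives $\mathbb EN\ge(1-o(1))\pi_sQ/\theta_s$, and Lemma 7(i) gives the matching upper bound for $\mathbb EN_{y_2}$. By Little's law, (3) and (15), the mean number of asks above $y_2$ is $o(\omega\Delta/\varepsilon)=o(1/\theta_s)$. So $\mathbb EN\sim\pi_sQ/\theta_s$.

We check that the most patient sellers bear almost all of this waiting. Suppose types $\delta_1<\delta_2$ post at $x_1$ and $x_2$. Adding their optimality conditions gives $T(x_1)\ge T(x_2)$. The condition for $\delta_1$ then gives $h(x_1)\ge h(x_2)$, so $x_1\ge x_2$.

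Fix $\delta'>\delta_s$. If a type above $\delta'$ posts at $x$, then $a(\ge x)\ge S(c)\,\mathbb P(\delta\le\delta')$, which is bounded away from zero. By (9), Lemma 4 applies at $x-\tau$, and (3) gives $T(x)=O(\rho)$. These types therefore contribute $O(\varepsilon\rho)=o(\varepsilon^{2/3})$ to the loss.

Since $\delta'$ was arbitrary, the sellers' waiting cost is asymptotic to
$$\frac{\varepsilon\delta_s\pi_sQ}{\theta_s}\sim\pi_s\Delta\,\theta_s\sim\frac{\theta_s\theta_b}\kappa.$$
The buyers' waiting cost has the same asymptotic value.

*Step 5: misallocation.* Only traders with cost or value in $[c,v]$ can be misallocated. So in every state the charge accrues at rate $O(\Delta^2)$.

When $\alpha\le y_1$, the arrivals who will trade are, up to a flow $o(\Delta)$, the sellers with cost below $c$ and the buyers with value above $c$. The charge then accrues at rate
$$\tfrac12\kappa(p^*-c)^2+o(\Delta^2)\sim\frac{\theta_s^2}{2\kappa}.$$
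The case $\beta\ge y_2$ is the mirror image. By (12), the mean rate is asymptotic to
$$\frac{\pi_s\theta_s^2+\pi_b\theta_b^2}{2\kappa}\sim\frac{\theta_s\theta_b}{2\kappa}.$$

Adding the three terms gives
$$L_n\sim\frac52\,\frac{\theta_s\theta_b}\kappa\sim\frac52\,\frac{\varepsilon Qr_sr_b}{\kappa\Delta_n},$$
which is (1). ∎

### 3.4 Comparison with a planner

A *plan* is any matching of some sellers to some buyers that is jointly stationary with the arrivals. A matched trader waits at least until his partner arrives, and an unmatched trader need not wait at all. No incentive constraints are imposed, and the matching may depend on the future.

A plan is *online* if it decides at each trader's arrival whether he will trade, using only his type, the past and independent randomization. Let $\mathcal E$ be the lowest eigenvalue on $L^2(\mathbb R)$ of
$$-\frac{2Q^2}\kappa\frac{d^2}{dz^2}+U(z),\qquad U(z)=\delta_sz^++\delta_bz^-.$$

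**Theorem 3.** *For large $n$:*

*(a) Every plan has $L_n\ge n^{-2/3}/C$.*

*(b) Every online plan has $L_n\ge(\mathcal E-o(1))\,n^{-2/3}$.*

*(c) If buyers may send only immediate orders, every seller strategy with a positive recurrent book has $L_n\ge n^{-1/2}/C$, whatever the tick.*

**Proof:** For a plan, let $Z$ be the number of matched sellers whose partners have yet to arrive, minus the corresponding number of buyers. It rises by one when a seller who will trade arrives, and falls by one when such a buyer arrives. The waiting cost is at least $\varepsilon\,\mathbb EU(Z)$, so we may assume $\mathbb E|Z|<\infty$.

(a) Consider an interval of length $t=\varepsilon^{-2/3}$. Let $J$ be the number of arriving sellers with cost below $p^*$ minus the number of arriving buyers with value above $p^*$. Then $\mathbb E|J|\ge\sqrt t/C$.

The increment of $Z$ differs from $J$ by at most the number of misallocated arrivals. Splitting these according to whether they lie within $y$ of $p^*$ gives
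$$\sqrt t/C\le2\,\mathbb E|Z|+Cyt+tL_n/y.$$
Take $y$ to be a small multiple of $t^{-1/2}$, and use $\mathbb E|Z|\le CL_n/\varepsilon$. Then $\varepsilon^{-1/3}\le CL_n/\varepsilon$.

(b) We use the logarithmic transformation familiar from Brownian control. Replace $U$ by $U\wedge K$, and let $\mathcal E_K$ and $\phi>0$ be the lowest eigenvalue and its eigenfunction. Then $\mathcal E_K\uparrow\mathcal E$ as $K\to\infty$. The function $\psi=-(2Q/\kappa)\phi'/\phi$ is continuously differentiable and is constant on each of two half-lines. It satisfies
$$Q\psi'-\tfrac12\kappa\psi^2+U\ge\mathcal E_K.$$

Put $\lambda=\varepsilon^{1/3}$ and $q(z)=\lambda\psi(\lambda z)$. Define $V$ on the integers by $V(z+1)-V(z)=q(z)$. We add the drift of $V(Z)$, which has mean zero, to the rate of loss.

In state $z$, the sellers' misallocation charge plus their contribution to this drift is smallest when exactly the costs below $p^*-q(z)$ are accepted. It is therefore at least
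$$Qq(z)-\tfrac12S'(p^*)q(z)^2-o(\lambda^2).$$
The corresponding bound for buyers is
$$-Qq(z-1)-\tfrac12|D'(p^*)|\,q(z-1)^2-o(\lambda^2).$$
The waiting cost is at least $\varepsilon U(z)=\lambda^2U(\lambda z)$. Uniformly in $z$, the sum of the three is at least
$$\lambda^2\big[Q\psi'-\tfrac12\kappa\psi^2+U\big](\lambda z)-o(\lambda^2)\ge(\mathcal E_K-o(1))\,\varepsilon^{2/3}.$$
Take expectations and let $K\to\infty$.

(c) Put $x=(1+p^*)/2$. When $\alpha>x$, arriving buyers with values in $(p^*,x)$ are misallocated. So $L_n\ge f(x)/C$.

As in Iyengar and Kumar (2006), the asks up to $x$ form a preemptive priority queue. Its service rates are $D(y)\in[D(x),\Lambda]$ and its load is $1-f(x)$. By the Pollaczek–Khinchine formula its mean workload is
$$\frac1{f(x)}\sum_{y\le x}\frac{a(y)}{D(y)^2}\ge\frac{1-f(x)}{\Lambda f(x)}.$$
The mean workload is at most $\mathbb EN/D(x)$. So $L_n\ge\varepsilon(1-f(x))/(Cf(x))$. The two bounds together give $L_n\ge\sqrt\varepsilon/C$. ∎

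**Corollary 1.** *Suppose $\delta_s=\delta_b$ and $\tau=o(n^{-2/3})$. The ratio of the loss in any equilibrium to the loss of any online plan has upper limit at most*
$$\frac5{4|a_1'|}<1.227,$$
*where $a_1'=-1.01879\ldots$ is the first zero of the derivative of the Airy function.*

**Proof:** The lowest eigenvalue of $-d^2/dz^2+|z|$ is $|a_1'|$. By scaling, $\mathcal E=|a_1'|(2Q^2\delta_s^2/\kappa)^{1/3}$. The right side of (1) equals $\frac54(2Q^2\delta_s^2/\kappa)^{1/3}n^{-2/3}$. ∎

### 3.5 Summary of thick markets

(a) With a fine tick, the exchange carries out a two-price policy. When sellers are queued, the price is near $c$, and extra buyers' immediate orders shorten the queue. When buyers are queued, the price is near $v$ and the reverse happens. The two sides of the book are almost never occupied together, in contrast with the independent sides of Luckock's separable markets.

(b) Competition for priority sets the gap between the two prices. The last seller in line waits about $Q/\theta_s^2$ and must be paid $\Delta$ for doing so. This is the indifference condition of unobservable priority auctions (Glazer and Hassin, 1986). Here $\theta_s$ is itself proportional to $\Delta$, which produces the cube root.

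(c) A coarse tick can suppress this competition, leaving the gap too small and the queue too long. In the market of Section 2.2, every fine-tick equilibrium loses about $0.787\,n^{-2/3}$, and the lower bound for online plans is about $0.642\,n^{-2/3}$. With a tick near $n^{-1/2}$, some equilibrium loses at least a constant times $n^{-1/2}$.

(d) To first order, the patience distributions matter only through their lowest points.

## 4 Conclusion and Extensions

With a hidden book, a fine tick and waiting costs bounded away from zero, every equilibrium of the two-sided exchange approaches efficiency at the best rate available to a stationary planner. Its loss is given by (1). The exchange achieves this without knowing the supply curve, the demand curve or the waiting costs. The following questions remain open.

(a) Does the optimal rate hold in every equilibrium when traders see the book, or when they may cancel their orders?

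(b) What replaces (1) when waiting costs can be arbitrarily close to zero?

(c) Which losses can occur when the tick is exactly of order $n^{-2/3}$, and can a well-chosen tick improve on (1)?
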